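# Lévy Areas Remove Aliasing: Identification of Stationary Gaussian Processes from Level-Two Block Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular samples of a stationary Gaussian process do not determine its spectrum. We show that it is enough to record, in addition, the Lévy area of each sampling interval. For every block length, and with no restriction on bandwidth, the law of the sequence of level-two block signatures determines the law of the continuous-time process. Under a regularity condition, this holds for every ergodic process with at least two i.i.d. coordinates, for every nonsingular spectral density in dimension at least three, and for every planar density that is nonsingular and analytic off the origin. It covers fractional Ornstein–Uhlenbeck processes for all $H>1/4$. With time as an extra coordinate, level three suffices without any non-degeneracy, and level two does not. Spectral atoms are allowed at transcendental frequencies, whereas an atom at $2+2\sqrt3$ cycles per block can destroy identifiability. The law of one level-two block is not enough, and neither are finitely many moments at any truncation level.

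## 1. Introduction

We prove that level two of the signature identifies a non-degenerate stationary Gaussian process in continuous time. The known theorems characterizing a law by its expected signature use all levels (Chevyrev and Lyons, 2016; Chevyrev and Oberhauser, 2022). In applications, a long record is often cut into blocks and only a low-order signature of each block is kept (Morrill et al., 2021).

Schenck (2026) treats these truncated block signatures as a stationary time series $(Z_k)$, and bounds its autocovariances in order to estimate its mean. We ask what the law of that time series retains about the process. At level one the answer is classical: frequencies that differ by a whole number of cycles per block are confounded, which is called aliasing. At level two, a planar process is summarized by three numbers per block, while each frequency still has infinitely many aliases. Nevertheless, all the aliases can be separated.

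The mechanism is simplest for blocks of length one and i.i.d. coordinates with spectral density $f$. For almost every $\omega\in(0,1)$, the joint cumulants of two samples and $n$ areas yield the $n$-th moment of the measure
$$
\sum_{j\in\mathbb Z} f(\omega+j)\,\delta_{(\omega+j)f(\omega+j)} . \tag{1}
$$
The position of an atom divided by its mass is the frequency that produced it. If several aliases share an atom, its mass divided by its position is a finite sum $\sum_{j\in E}(\omega+j)^{-1}$. This sum determines the set $E$ when $\omega$ is transcendental.

The nearest results on block signatures concern their mean. Lucchese, Pakkanen and Veraart (2025) prove limit theorems for block averages, and Schenck (2026) gives finite-sample bounds. Huber (2026) obtains minimax rates and constructs distinct laws with identical mesh data. Truncated expected signatures have also been used to identify finitely many parameters (Papavasiliou and Ladroue, 2011; Cai, 2026). We know of no earlier result in which one truncation level and one block length identify a nonparametric spectrum of unrestricted bandwidth.

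In the sampling literature, aliasing is known to affect even Ornstein–Uhlenbeck and rational models (Phillips, 1973; Hansen and Sargent, 1983). The classical nonparametric remedy is to sample at random times (Shapiro and Silverman, 1960; Masry, 1978). Periodic linear schemes need of order $\sqrt m$ statistics per block to resolve $m$ aliases (cf. Ariananda and Leus, 2012). Hinich and Wolinsky (1988) proposed using the bispectrum to detect aliasing in non-Gaussian signals. Here the scheme is periodic, the number of statistics is fixed, and the whole spectrum is recovered.

Section 2 gives the assumptions and Section 3 the main results. Section 4 verifies the hypotheses for fractional Ornstein–Uhlenbeck (fOU) and related processes. Section 5 contains three counterexamples, and Section 6 states what remains open. Appendix A proves the main results, and Appendix B constructs the area.

## 2. Preliminaries

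### 2.1. Spectral Measures and Aliases

Throughout, $X=(X_t)_{t\in\mathbb R}$ is a centered stationary Gaussian process in $\mathbb R^d$ with continuous paths. A prime marks the objects attached to a second such process $X'$. We rescale time so that the block length is $\Delta=1$. With $e(x)=e^{2\pi i x}$, the spectral measure $F$ is defined by
$$
R(t):=\mathbb E[X_tX_0^\top]=\int_{\mathbb R} e(\lambda t)\,F(d\lambda).
$$
Its values are Hermitian positive semidefinite matrices. Real and imaginary parts of matrices are taken entrywise.

Define the folded measure $\nu$ on $[0,1)$ and the *alias weights* $P_j$ by
$$
\nu(E)=\sum_{j\in\mathbb Z}\operatorname{tr}F(E+j),\qquad F(E+j)=\int_E P_j(\omega)\,\nu(d\omega).
$$
Write $p_j=\operatorname{tr}P_j$, $\lambda_j=\omega+j$ and $\langle j\rangle=1+|j|$. Then $P_j\ge0$ and $\sum_jp_j=1$. The law of the samples $(X_k)_{k\in\mathbb Z}$ is equivalent to $\nu$ and $\sum_jP_j$. The law of $X$ is equivalent to $\nu$ and all the individual $P_j$.

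### 2.2. Block Signatures

Let $Y_k^m$ be the level-two signature over $[k,k+1]$ of the piecewise-linear interpolation of $X$ on $m^{-1}\mathbb Z$. The *level-two block signature* is the $L^2$ limit
$$
Z_k=\lim_{m\to\infty}Y^m_k=\Big(1,\;X_{k+1}-X_k,\;\int_k^{k+1}(X_t-X_k)\otimes dX_t\Big).
$$
It agrees with the canonical rough-path lift when that lift exists. It is equivalent to the increment and the Lévy area, which together are $d(d+1)/2$ numbers.

We also use
$$
\widehat Z_k=\Big(Z_k,\;\int_k^{k+1}(X_t-X_k)\,dt,\;\int_k^{k+1}(X_t-X_k)^{\otimes2}\,dt\Big).
$$
This is a linear function of the level-three signature of the time-augmented path $(t,X_t)$.

### 2.3. Assumptions

**Assumption 2.1 (No algebraic atoms).** $F(\{\lambda\})=0$ for every algebraic number $\lambda$.

A stationary Gaussian process is ergodic exactly when $F$ has no atoms, and it is then weakly mixing (Cornfeld, Fomin and Sinai, 1982, Ch. 14). Ergodic processes therefore satisfy Assumption 2.1 at every block length. Singular spectra are allowed.

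**Assumption 2.2 (Regularity).**
$$
\int\Big(\sum_j\langle j\rangle^2p_j(\omega)^2\Big)^{1/2}\nu(d\omega)<\infty,
\qquad \int|\lambda|\,|\operatorname{Im}F|(d\lambda)<\infty .
$$

The first condition holds if $\int|\lambda|\operatorname{tr}F(d\lambda)<\infty$, because the $\ell^2$ norm is at most the $\ell^1$ norm. By Cauchy–Schwarz in $\omega$, it also holds if $F$ has a density $f$ with $\lambda f(\lambda)$ square integrable near infinity. The second condition is automatic for independent coordinates, since $F$ is then real.

**Proposition 2.3.** *Under Assumption 2.2, the limit defining $Z_k$ exists.*

*Proof.* See Appendix B. ∎

## 3. Main Results

Let $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

**Theorem 3.1 (Level two).** *Let $d\ge2$, and let $X$ and $X'$ satisfy Assumptions 2.1 and 2.2. Suppose that the sequences $(Z_k)$ and $(Z_k')$ have the same law. Then $\nu=\nu'$ and $\operatorname{Im}F=\operatorname{Im}F'$. For $\nu$-almost every $\omega$ and every $j$, the matrices $\operatorname{Re}P_j$ and $\operatorname{Re}P_j'$ have the same $2\times2$ minors.*

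*Moreover, $F=F'$ if, for $\nu$-almost every $\omega$, one of the following holds:*

- *(i) every nonzero $P_j$ satisfies $\operatorname{rank}\operatorname{Re}P_j\ge3$;*
- *(ii) $d=2$, and the matrices $\operatorname{Re}P_j$ are multiples of one positive definite matrix;*
- *(iii) $d=2$, every nonzero $P_j$ is nonsingular, and no two of the matrices $i\lambda_jJP_j$ share a nonzero eigenvalue.*

Conditions (i)–(iii) are imposed on $X$ only. Every process with i.i.d. coordinates satisfies (i) or (ii). Some non-degeneracy is needed, because a process confined to a line has no area. Time augmentation removes this need at the cost of one level.

**Theorem 3.2 (Time augmentation).** *Let $d\ge1$. Let $X$ and $X'$ satisfy Assumption 2.1 and, if $d\ge2$, Assumption 2.2. If $(\widehat Z_k)$ and $(\widehat Z_k')$ have the same law, then $F=F'$.*

*Level three cannot be lowered. For $d=1$, no process with a positive continuous spectral density is determined by the law of its time-augmented level-two block signatures.*

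*Proof sketch.* Cumulants of two samples and $n$ areas are integrals over chains of $n+1$ frequencies. We localize all these frequencies near one $\omega$ modulo $1$. Distinct aliases are orthogonal over a block, so only chains that stay on a single alias remain. This gives a matrix version of (1). Eigenvalue multiplicities are integers and the numbers $1/\lambda_j$ are linearly independent over $\mathbb Q$, so each eigenvalue can be assigned to its alias. Appendix A gives the complete proofs of both theorems and of the corollaries below. ∎

**Corollary 3.3 (One trajectory).** *Let $X$ be ergodic and satisfy Assumption 2.2 and one of (i)–(iii). Then almost every realization of $(Z_k)_{k\ge0}$ determines $F$. It therefore determines the expected signature at every level and over every interval, whenever this exists.*

**Corollary 3.4 (Finite bandwidth).** *Suppose $F$ and $F'$ are supported in $[-N,N]$, with $N$ an integer. Then Theorem 3.1 holds when $(Z_k)$ and $(Z_k')$ are only assumed to have the same joint moments up to order $8dN$.*

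Exact areas require continuous observation. For the signatures computed from discrete data, the analogous statement is that compression loses no information about the law.

**Corollary 3.5 (Discrete observations).** *Let $m$ be odd, let $X$ and $X'$ be ergodic, and let $X$ satisfy (i) or (ii). If $(Y_k^m)$ and $(Y_k'^m)$ have the same law, then so do $(X_{l/m})_{l\in\mathbb Z}$ and $(X'_{l/m})_{l\in\mathbb Z}$. Assumption 2.2 is not needed.*

## 4. Fractional Ornstein–Uhlenbeck and Related Processes

Condition (iii) excludes exact coincidences between aliases. Analyticity rules these out at every block length.

**Proposition 4.1.** *Let $d\ge2$, and let $F$ have a density $f$ that is nonsingular for $\lambda\neq0$. If $d=2$, suppose also that $f$ is real-analytic on $(0,\infty)$. Then (i) or (iii) holds for almost every $\omega$.*

*Proof.* Here $P_j(\omega)$ equals $f(\lambda_j)$ times a positive factor independent of $j$. For $d\ge3$, the matrix $\operatorname{Re}f$ is positive definite, which gives (i).

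Let $d=2$. The matrix $i\lambda Jf(\lambda)$ has real eigenvalues and determinant $-\lambda^2\det f(\lambda)<0$. Its eigenvalues $v_+>0>v_-$ are therefore real-analytic on $\mathbb R\setminus\{0\}$. Each of them satisfies
$$
\int\frac{|v(\lambda)|}{|\lambda|}\,d\lambda\le\int\operatorname{tr}f(\lambda)\,d\lambda<\infty. \tag{2}
$$
Suppose (iii) fails on a set of positive measure. Then $v(\lambda)=v(\lambda+l)$ on a set of positive measure, for some $v\in\{v_+,v_-\}$ and some integer $l\ge1$. By analyticity, this identity holds on all of $(-\infty,-l)$, $(-l,0)$ or $(0,\infty)$.

In the unbounded cases, $v$ is periodic and nonzero on a half-line, which contradicts (2). In the bounded case, $v(\lambda)\to v(l)\ne0$ as $\lambda\uparrow0$, which also contradicts (2). ∎

**Corollary 4.2.** *Let $d\ge2$. At every block length, each process below is determined by the law of $(Z_k)$ among all processes satisfying Assumptions 2.1 and 2.2:*

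- *(a) a stationary fOU process with independent nonzero coordinates and Hurst indices $H_a\in(1/4,1)$, or any invertible linear image of it;*
- *(b) the stationary solution of $dX=-\Theta X\,dt+\Sigma\,dW$, where $W$ is Brownian motion, $\Sigma$ is invertible, and the eigenvalues of $\Theta$ have positive real part.*

*Proof.* Both families are closed under rescaling of time. In (a), the coordinate densities are proportional to $|\lambda|^{1-2H_a}/(\theta_a^2+4\pi^2\lambda^2)$ (Cheridito, Kawaguchi and Maejima, 2003). Thus $F$ is real, and $\lambda f(\lambda)$ is square integrable near infinity because every $H_a>1/4$. In (b),
$$
f(\lambda)=(\Theta+2\pi i\lambda)^{-1}\Sigma\Sigma^\top(\Theta^\top-2\pi i\lambda)^{-1},
$$
so $f=O(\lambda^{-2})$ and $\operatorname{Im}f=O(|\lambda|^{-3})$ at infinity. Proposition 4.1 and Theorem 3.1 apply in both cases. ∎

## 5. Counterexamples

Theorem 3.1 uses moments of every order, the dependence between blocks, and an arithmetic hypothesis. None of the three can be dropped.

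### 5.1. Finitely Many Moments

**Proposition 5.1.** *Fix $d$, $M$ and $r$. There are two processes with i.i.d. coordinates and distinct smooth covariances supported in $[-1,1]$ whose level-$M$ block signatures have the same joint moments up to order $r$.*

*Proof.* For such a covariance, the blocks with index at most $k$ are independent of those with index at least $k+2$. A moment of order at most $r$ therefore factors over runs of consecutive indices. By stationarity, all these moments are determined by those of the first $r$ blocks. These form a list of finite length $D=D(d,M,r)$.

Choose smooth covariances $R_0,\dots,R_D$ with strictly nested supports in $[-1,1]$, for example autocorrelations of bump functions. They are linearly independent. For $\theta\in(0,1)^{D+1}$, the process with coordinate covariance $\sum_h\theta_hR_h$ can be realized as $\sum_h\sqrt{\theta_h}X^{(h)}$ with independent smooth summands. Its $D$ moments are continuous in $\theta$. By the Borsuk–Ulam theorem, no continuous map $(0,1)^{D+1}\to\mathbb R^D$ is injective. ∎

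In particular, the means and autocovariances of block signatures do not identify the process at any truncation level.

### 5.2. One Block

**Proposition 5.2.** *For each $d\ge2$ there are two processes with i.i.d. coordinates and spectral densities comparable to $(1+\lambda^2)^{-1}$ such that $Z_0$ and $Z_0'$ have the same law, although the increment processes on $[0,1]$ have different laws.*

*Proof.* Let $\xi_j,\eta_j$ be independent standard Gaussian vectors in $\mathbb R^d$. Take weights $w_j>0$, all but finitely many equal to $1$. On $[0,1]$ put
$$
W_t=\xi_0t+\sum_{j\ge1}\frac{\sqrt{2w_j}}{2\pi j}\big(\xi_j\sin2\pi jt+\eta_j(1-\cos2\pi jt)\big).
$$
This is Brownian motion plus a finite trigonometric sum. The Fourier expansion of the area (Lévy, 1951) gives
$$
W_1=\xi_0,\qquad \int_0^1W\wedge dW=\sum_{j\ge1}\frac{w_j\,\xi_j\wedge\eta_j-\sqrt{2w_j}\,\xi_0\wedge\eta_j}{\pi j}.
$$
If $w_j=vj$ on a finite set $E$, the indices in $E$ contribute
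$$
\frac v\pi\sum_{j\in E}\xi_j\wedge\eta_j-\frac{\sqrt{2v}}{\pi}\,\xi_0\wedge\sum_{j\in E}j^{-1/2}\eta_j .
$$
The first sum is unchanged when one orthogonal matrix is applied to both $(\xi_j)_{j\in E}$ and $(\eta_j)_{j\in E}$. Given $\xi_0$, the law of the contribution therefore depends only on $v$, $|E|$ and $\sum_{j\in E}1/j$.

Let $L=n(n+1)(n+2)(n+3)$, and set
$$
E=\Big\{\frac Ln,\frac L{n+3}\Big\},\qquad E'=\Big\{\frac L{n+1},\frac L{n+2}\Big\}.
$$
These sets have equal sizes and equal reciprocal sums. Assign the values $v=n/L$ and $v=(n+1)/L$ to them in either order, and put $w_j=1$ elsewhere. The two choices give different laws for $W$ and the same law for its level-two signature. In both, $w_j=1+O(1/n)$.

It remains to realize $W$ as the increment process of a stationary process. Let $R_0(t)=1-|t|/2$ for $|t|\le1$, and $R_0(t)=e^{1-|t|}/2$ otherwise. Set
$$
R=R_0+2\sum_j(w_j-1)r_j,\qquad r_j(t)=\frac{\cos2\pi jt-1}{(2\pi j)^2}\,\mathbf 1_{\{|t|\le1\}} .
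$$
For $|t|\le1$, the quantity $2(R(0)-R(t))$ is the variance of a coordinate increment of $W$ at lag $t$. With $x=2\pi\lambda$, the Fourier transforms satisfy
$$
\widehat R_0=\frac1{x^2}\Big(1-\operatorname{Re}\frac{e^{ix}}{1-ix}\Big)\ge\frac1{2(1+x^2)},\qquad |\widehat r_j|\le\frac4{1+x^2}.
$$
The second bound uses $r_j\in C^1$ and $|r_j|,|r_j''|\le1$. For large $n$, the function $R$ is therefore a covariance with density comparable to $(1+\lambda^2)^{-1}$. ∎

### 5.3. An Algebraic Frequency

**Proposition 5.3.** *There are two distinct planar processes satisfying Assumption 2.2 and condition (ii), with no atom at a rational frequency, such that $(Z_k)$ and $(Z_k')$ have the same law.*

*Proof.* The number $x=2+2\sqrt3$ solves $x^2-4x-8=0$. This equation is equivalent to
$$
\frac1x+\frac1{x+4}=\frac1{x+1}+\frac1{x+2}. \tag{3}
$$
Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta_j$ be independent standard circular complex Gaussians. Put
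$$
X_t=\sum_{j\in\{0,1,2,4\}}\sqrt{\frac{v_j}{x+j}}\;\zeta_j\,e((x+j)t).
$$
This process is stationary, band-limited and rotation invariant, so Assumption 2.2 and (ii) hold. Moreover,
$$
X_k=e(kx)X_0,\qquad\int_k^{k+1}\operatorname{Im}(\overline X\,dX)=2\pi\sum_jv_j|\zeta_j|^2 .
$$
The whole sequence $(Z_k)$ is thus a fixed function of $(X_0,\sum_jv_j|\zeta_j|^2)$.

Take $v_0=v_4=1$ and $v_1=v_2=2$. Define $X'$ by exchanging the values $1$ and $2$. By (3) and unitary invariance on each pair of Gaussians, $(X_0,\sum_jv_j|\zeta_j|^2)$ has the same law in both cases. The spectral masses at $x$ differ. ∎

## 6. Discussion

Within the Gaussian class, dependence between blocks replaces the higher levels of the signature. Theorem 3.2 needs no non-degeneracy. Theorem 3.1 does not give a complete classification: it leaves open spectra of low rank, and anisotropic planar spectra whose aliases share eigenvalues exactly. Under Assumptions 2.1 and 2.2, the only failures we know are processes confined to a line.

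Gaussianity is essential. Let $X$ be smooth and nonconstant, let $U$ be independent and uniform on $[0,1]$, and let $0<\varepsilon<1/(2\pi)$. The process $X_{t+\varepsilon\sin2\pi(t+U)}$ is stationary, and its derivative has larger variance than that of $X$. Its blocks are reparametrizations of shifted blocks of $X$, so its block signatures have the same law at every level.

We have proved identifiability and have not obtained estimation rates. Proposition 5.1 shows that a nonparametric moment method must use moments of growing order. The minimax rate for estimating $F$ from $K$ block signatures remains open.

## Appendix A. Proofs

Constants $C$ may depend on $d$, on the order $n$, and on the matrix $B$ below. We write $\sigma=\operatorname{tr}F$.

### A.1. Auxiliary Estimates and Cumulants

Put
$$
c_{jl}=\frac{1+|j|+|l|}{\langle j-l\rangle},\qquad\|a\|_*=\Big(\sum_j\langle j\rangle^2\|a_j\|^2\Big)^{1/2}.
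$$

**Lemma A.1.** *For nonnegative sequences $a,b,a^0,\dots,a^n$,*
$$
\sum_{j,l}c_{jl}^2a_jb_l\le C\|a\|_*\|b\|_*, \tag{4}
$$
$$
\sum_{j_0,\dots,j_n}a^0_{j_0}\prod_{h=1}^nc_{j_{h-1}j_h}a^h_{j_h}\le C\prod_{h=0}^n\|a^h\|_* . \tag{5}
$$

*Proof.* Since $(|j|+|l|)^2\le|j-l|^2+4|j||l|$, we have
$$
c_{jl}^2\le C+C\langle j\rangle\langle l\rangle\langle j-l\rangle^{-2}.
$$
The bound $\|a\|_{\ell^1}\le C\|a\|_*$ handles the first term, and Young's convolution inequality handles the second. This proves (4).

The left side of (5) equals $\langle\sqrt{a^0},K_1\cdots K_n\sqrt{a^n}\rangle_{\ell^2}$, where $K_h$ has entries $(a_j^{h-1})^{1/2}c_{jl}(a^h_l)^{1/2}$. Bound the Hilbert–Schmidt norm of each $K_h$ by (4). ∎

Let $\Gamma$ be a finite real matrix measure on $[0,1]^2$ with $\Gamma(ds,dt)^\top=\Gamma(dt,ds)$. It defines quadratic block functionals and their *symbol*:
$$
Q_k=\iint X_{k+s}^\top\,\Gamma(ds,dt)\,X_{k+t},\qquad q(\lambda,\mu)=\iint e(\mu t-\lambda s)\,\Gamma(ds,dt).
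$$
Write $\kappa(x)=\int_0^1e(xt)\,dt$ and $\kappa_m(x)=m^{-1}\sum_{l=0}^{m-1}e(xl/m)$. For $u\in\mathbb R^d$ and a real antisymmetric matrix $B$, we use three functionals.

- The *energy* $\int_k^{k+1}(u^\top X_t)^2dt$ has symbol $\kappa(\mu-\lambda)\,uu^\top$.
- The *polygonal area* $Q_k^m=\frac1{2\pi}\sum_{l=0}^{m-1}X_{k+l/m}^\top BX_{k+(l+1)/m}$ has symbol
$$
q^m(\lambda,\mu)=\frac m{4\pi}\,\kappa_m(\mu-\lambda)\big(e(\mu/m)-e(-\lambda/m)\big)B .
$$
- The *area* $\frac1{2\pi}\int_k^{k+1}X^\top B\,dX$ is the $L^2$ limit of $Q^m_k$. We assign it the symbol
$$
q(\lambda,\mu)=\frac{\lambda+\mu}2\,\kappa(\mu-\lambda)\,iB .
$$

Appendix B shows that this limit exists and that $q^m\to q$ in $L^2(\sigma\otimes\sigma)$. The first two symbols are bounded. The third satisfies $\|q(\omega+j,\omega'+l)\|\le Cc_{jl}$ for $\omega,\omega'\in[0,1)$. Assumption 2.2 is in force whenever the area is used.

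We pair $Q_k$ with a linear functional $L_k$. This is either $X_k$, in which case we set $g=1$, or $\int_k^{k+1}X_t\,dt$, in which case we set $g=\kappa$. Define
$$
G_n(\omega_0,\dots,\omega_n)=\sum_{j_0,\dots,j_n}g(\omega_0+j_0)P_{j_0}(\omega_0)\prod_{h=1}^nq(\omega_{h-1}+j_{h-1},\,\omega_h+j_h)\,P_{j_h}(\omega_h),
$$
with matrix products ordered from left to right. The sum converges absolutely almost everywhere, and $G_n$ is $\nu^{\otimes(n+1)}$-integrable. For the area this follows from (5), and for bounded symbols from $\sum_jp_j=1$.

**Lemma A.2 (Chain formula).** *Let $Q=\sum_kt_kQ_k$ be a finite real linear combination, and put $\tau(x)=\sum_kt_ke(kx)$. For $a\in\mathbb Z$, the matrix of joint cumulants with $n$ copies of $Q$ is*
$$
\operatorname{cum}(L_a,Q,\dots,Q,X_0^\top)=2^nn!\int e(a\omega_0)\prod_{h=1}^n\tau(\omega_h-\omega_{h-1})\;G_n\;d\nu^{\otimes(n+1)}. \tag{6}
$$

*Proof.* First let $Q_k$ be given by a measure $\Gamma$. By Wick's formula, the cumulant is the sum over connected pairings. Each such pairing is a chain from $L_a$ to $X_0$ through all copies of $Q$. There are $n!$ orders and $2^n$ orientations, and they contribute equally by the symmetry of $\Gamma$. Inserting the spectral representation of $R$, one chain equals
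$$
\int e(a\mu_0)g(\mu_0)F(d\mu_0)\prod_{h=1}^n\tau(\mu_h-\mu_{h-1})\,q(\mu_{h-1},\mu_h)\,F(d\mu_h). \tag{7}
$$
Substituting $\mu_h=\omega_h+j_h$ and using periodicity gives (6).

For the area, let $m\to\infty$ in the formula for $Q^m$. The cumulants converge, because $L^2$ convergence of Gaussian polynomials of degree two implies convergence in every $L^p$ (Janson, 1997, Thm. 5.10). Expression (7) is a matrix element of a product of Hilbert–Schmidt operators, so it is continuous in $q\in L^2(\sigma\otimes\sigma)$. ∎

### A.2. Localization in Frequency

Put $M_n(\omega)=G_n(\omega,\dots,\omega)$. The function $\kappa$ vanishes at the nonzero integers. For the energy and the area, it follows that
$$
M_n(\omega)=\sum_jg(\lambda_j)\,P_j\big(q(\lambda_j,\lambda_j)P_j\big)^n . \tag{8}
$$

**Lemma A.3.** *Fix $n$. Suppose that $\nu=\nu'$ and that the cumulants (6) agree for $X$ and $X'$, for all $a$ and $(t_k)$. Then $M_n=M_n'$ at $\nu$-almost every $\omega\in(0,1)$.*

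*Proof.* Let $\mathsf E$ be the separable Banach space of matrix sequences, with norm $\|\cdot\|_*$ for the area and the $\ell^1$ norm for a bounded symbol. The map $P=(P_j)_j$ belongs to $L^1(\nu;\mathsf E)$. We can write
$$
G_n(\omega_0,\dots,\omega_n)=\mathcal L_{\omega_0,\dots,\omega_n}\big(P(\omega_0),\dots,P(\omega_n)\big).
$$
The multilinear maps $\mathcal L_{\omega_0,\dots,\omega_n}$ are uniformly bounded on $\mathsf E$, by (5) or by boundedness of the symbol. For fixed arguments they are continuous in the subscripts, by dominated convergence.

Let $I_r=[\omega-r,\omega+r]$. We use the differentiation theorem for Radon measures (Mattila, 1995, Thm. 2.12 and Cor. 2.14). For $\nu$-almost every $\omega$, the ratio $r/\nu(I_r)$ stays bounded as $r\downarrow0$, and
$$
\frac1{\nu(I_r)}\int_{I_r}\|P(x)-P(\omega)\|_{\mathsf E}\,\nu(dx)\longrightarrow0 . \tag{9}
$$
The vector statement follows by applying the scalar one to $\|P-y\|_{\mathsf E}$ for $y$ in a countable dense set. Fix such an $\omega\in(0,1)$ at which (9) also holds for $P'$.

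Put $b=3(n+1)$. There is a sequence of radii $r\downarrow0$ along which
$$
\nu(I_{br})\le b^2\nu(I_r). \tag{10}
$$
Otherwise, iteration would give $\nu(I_r)=O(r^2)$, and $r/\nu(I_r)$ would be unbounded.

Let $\tau_r:\mathbb R\to[0,1]$ be even, continuous and $1$-periodic. Choose it equal to $1$ within distance $2r$ of $\mathbb Z$, and equal to $0$ beyond distance $3r$. Set
$$
\chi_r=\tau_r(\omega_0-\omega)\prod_{h=1}^n\tau_r(\omega_h-\omega_{h-1}).
$$
For small $r$, this weight equals $1$ on $I_r^{n+1}$ and vanishes off $I_{br}^{n+1}$. The function $\tau_r$ is a uniform limit of trigonometric polynomials with real coefficients. Taking linear combinations over $a$ in (6) and passing to the limit gives $\int\chi_rG_n=\int\chi_rG_n'$.

By multilinearity, on $I_{br}^{n+1}$ we have
$$
\|G_n-M_n(\omega)\|\le o(1)+C\sum_{h}\|P(\omega_h)-P(\omega)\|_{\mathsf E}\prod_{h'\ne h}\big(\|P(\omega_{h'})\|_{\mathsf E}+\|P(\omega)\|_{\mathsf E}\big).
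$$
By (9), the average of the right side over $I_{br}^{n+1}$ tends to zero. Along the radii in (10), the ratio $\int\chi_rG_n\big/\int\chi_r$ differs from $M_n(\omega)$ by at most $b^{2(n+1)}$ times that average. The ratio therefore converges to $M_n(\omega)$. By the same argument it converges to $M_n'(\omega)$. ∎

### A.3. Separation of Aliases

The next lemma combines the classical recovery of atoms from moments with the integrality of multiplicities.

**Lemma A.4.** *Let $(\alpha_j)$ be real numbers that are linearly independent over $\mathbb Q$. Let $A_j,A_j'$ be Hermitian matrices of a fixed size that tend to $0$ as $|j|\to\infty$, with $\sum_j|\alpha_j|(\|A_j\|+\|A_j'\|)<\infty$. Suppose that*
$$
\sum_j\alpha_j\operatorname{tr}A_j^n=\sum_j\alpha_j\operatorname{tr}A_j'^{\,n}\qquad\text{for all }n\ge1.
$$
*Then, for every $j$, the matrices $A_j$ and $A_j'$ have the same eigenvalues with the same multiplicities.*

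*Proof.* The function $\sum_j\alpha_j\operatorname{tr}[A_j(z-A_j)^{-1}]$ is meromorphic on $\mathbb C\setminus\{0\}$. Its Laurent coefficients at infinity are the given sums, so it coincides with its primed version.

Its residue at $v\neq0$ is $v\sum_j\alpha_jn_j(v)$, where $n_j(v)$ is the multiplicity of $v$ in $A_j$. Only finitely many of these integers are nonzero. Linear independence gives $n_j(v)=n_j'(v)$ for all $j$. The multiplicity of $0$ is then fixed by the size of the matrices. ∎

If $\omega$ is transcendental, the numbers $\alpha_j=1/(\omega+j)$ are linearly independent over $\mathbb Q$. Indeed, a finite sum $\sum_jk_j/(x+j)$ with integer coefficients that vanishes at $x=\omega$ must vanish identically. Its residues $k_j$ are then zero. Under Assumption 2.1, $\nu$-almost every $\omega$ is transcendental.

### A.4. Completion of the Proofs

*Proof of Theorem 3.1.*

**Step 1: samples and areas.** Assumption 2.1 gives $F(\mathbb Z)=0$. By the spectral representation, $K^{-1}\sum_{l=1}^KX_l\to0$ in $L^2$. Since these variables are Gaussian,
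$$
X_0=-\lim_{K\to\infty}\frac1K\sum_{l=1}^K(X_l-X_0)\quad\text{in every }L^p. \tag{11}
$$
The area satisfies
$$
2\pi Q_k=\sum_{a,b}B_{ab}Z_k^{ab}+X_k^\top BX_{k+1}. \tag{12}
$$
Hence the law of $(Z_k)$ determines the joint law of $(X_k,Q_k)$. In particular $\nu=\nu'$.

**Step 2: eigenvalues.** Apply Lemma A.3 with $L_k=X_k$, for all $n$ and all $B$ with rational entries. Fix a transcendental $\omega$ outside the resulting null sets, with $\|P(\omega)\|_*$ and $\|P'(\omega)\|_*$ finite. Put $A_j=\lambda_jP_j^{1/2}(iB)P_j^{1/2}$. This matrix is Hermitian, and $\|A_j\|\le C|\lambda_j|p_j\to0$. Formula (8) becomes
$$
M_n=\sum_jP_j^{1/2}A_j^nP_j^{1/2},\qquad\text{so}\qquad\operatorname{tr}(iBM_{n-1})=\sum_j\frac{\operatorname{tr}A_j^n}{\lambda_j}. \tag{13}
$$
By Lemma A.4, the matrices $A_j$ and $A_j'$ have the same eigenvalues for every $j$.

**Step 3: invariants.** Write $P_j=U+iV$, with $U$ symmetric and $V$ antisymmetric. Taking real parts in the expansions of the traces gives
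$$
\lambda_j^{-1}\operatorname{tr}A_j=-\operatorname{tr}(BV),\qquad\lambda_j^{-2}\operatorname{tr}A_j^2=\operatorname{tr}(BVBV)-\operatorname{tr}(BUBU).
$$
These quantities agree with their primed versions for rational $B$, hence for all antisymmetric $B$. The first identity gives $V=V'$.

The expression $-\frac12\operatorname{tr}(BUBU)$ is the quadratic form of the exterior square $\wedge^2U$ in the variables $(B_{ab})_{a<b}$. Thus $\wedge^2U=\wedge^2U'$, which is the assertion about minors.

**Step 4: the three cases.** It suffices to prove $P_j'=P_j$ whenever $P_j\neq0$. The identity $\sum_jp_j'=\sum_jp_j=1$ then forces the remaining $P_j'$ to vanish.

*Case (i).* Two positive semidefinite matrices can be diagonalized by a common congruence, and congruence preserves the identity $\wedge^2U=\wedge^2U'$. The diagonal entries then satisfy $u_au_b=u_a'u_b'$ for $a\ne b$. We may assume $u_1,u_2,u_3>0$. Then
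$$
u_1'^{\,2}=\frac{(u_1'u_2')(u_1'u_3')}{u_2'u_3'}=u_1^2 .
$$
So $u_1'=u_1>0$, and hence $u_a'=u_a$ for all $a$.

*Case (ii).* After a congruence independent of $j$, we have $U_j:=\operatorname{Re}P_j=s_jI$ and $\det U_j'=s_j^2$. Therefore $\operatorname{tr}U_j'\ge2s_j$, with equality only if $U_j'=s_jI$. The identity $M_0=M_0'$ gives $\sum_j\operatorname{tr}U_j'=2\sum_js_j$. Equality thus holds for every $j$.

*Case (iii).* Take $B=J$. The function
$$
\sum_jP_j^{1/2}(z-A_j)^{-1}P_j^{1/2}
$$
is meromorphic on $\mathbb C\setminus\{0\}$ and has Laurent coefficients $M_n$ at infinity. It is therefore the same for $X$ and $X'$. If $P_j\ne0$, both eigenvalues of $A_j$ are nonzero and belong to no other $A_l$. By Step 2, the same is true for $A_j'$. The sum of the residues at these eigenvalues equals both $P_j$ and $P_j'$. ∎

*Proof of Theorem 3.2.* By (11), the law of $(\widehat Z_k)$ determines the joint law of the samples, the block means and the energies. Apply Lemma A.3 with $L_k$ the block mean and $Q_k$ the energy. Since $\kappa(\lambda_j)=(e(\omega)-1)/(2\pi i\lambda_j)$, formula (8) gives
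$$
u^\top M_{n-1}u=\frac{e(\omega)-1}{2\pi i}\sum_j\frac{(u^\top P_ju)^n}{\lambda_j}.
$$
Lemma A.4, applied to $1\times1$ matrices, yields $u^\top P_ju=u^\top P_j'u$ almost everywhere, for every $u\in\mathbb Q^d$. Thus $\operatorname{Re}F=\operatorname{Re}F'$. The imaginary parts vanish if $d=1$, and they agree by Theorem 3.1 if $d\ge2$.

For the last assertion, let $d=1$. The time-augmented level-two block signatures are functions of the Gaussian sequence $(X_k,\int_k^{k+1}X_t\,dt)_k$. The law of this sequence depends on $f$ only through the three sums $\sum_jf(\lambda_j)\lambda_j^{-a}$, $a=0,1,2$.

For $\omega\in[1/5,2/5]$, choose measurably a unit vector $(h_j(\omega))_{j=0}^3$ with $\sum_jh_j\lambda_j^{-a}=0$ for $a=0,1,2$. Add $\varepsilon h_j(\omega)$ to $f$ at $\pm\lambda_j$. For small $\varepsilon>0$, this gives a different even positive density with the same three sums. ∎

*Proof of Corollary 3.3.* The process $X$ is weakly mixing, so the sequence $(Z_k)$ is ergodic. By Birkhoff's theorem, almost every realization determines its finite-dimensional distributions. Theorem 3.1 then determines $F$. ∎

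*Proof of Corollary 3.4.* By (11) and (12), the cumulants (6) are determined by the joint moments of $(Z_k)$ up to order $2n+2$. Lemma A.3 therefore gives $M_n=M_n'$ for $n<4dN$.

Almost every $\omega$ has $2N$ aliases in $[-N,N]$. By (13), $M_n-M_n'$ is the $n$-th moment of a matrix measure with at most $4dN$ atoms. Vandermonde matrices with distinct nodes are invertible, so this measure vanishes. Hence $M_n=M_n'$ for all $n$, and Steps 2–4 apply. ∎

*Proof of Corollary 3.5.* Replace $F$ and $F'$ by their images under reduction modulo $m$ to $[-m/2,m/2)$. These measures have no atoms, so they are spectral measures of real processes with unchanged laws on $m^{-1}\mathbb Z$. The new alias weights are sums of the old ones over residue classes, so (i) and (ii) persist. It suffices to prove that the two reduced measures agree.

Only indices with $|\lambda_j|<m/2$ now occur. Two distinct such indices differ by less than $m$, so $\kappa_m(j-l)=0$. Formulas (8), (12) and (13) therefore hold for $Q^m$ and $Y^m$, with $\lambda_j$ replaced in (13), and in the definition of $A_j$, by
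$$
s_j=\frac m{2\pi}\sin\frac{2\pi\lambda_j}m .
$$

The function $x\mapsto1/\sin(2\pi(x+j)/m)$ has its poles on $-j+\frac m2\mathbb Z$. Since $m$ is odd, these sets are disjoint for distinct $j$ modulo $m$. A nontrivial integer combination of these functions is thus a nonzero meromorphic function, and it has countably many zeros. There are countably many such combinations. The numbers $1/s_j$ are therefore defined and linearly independent over $\mathbb Q$ outside a countable set of $\omega$, which is $\nu$-null. Lemma A.4 and Steps 3–4 complete the proof. ∎

## Appendix B. Existence of the Area

We prove Proposition 2.3, together with the convergence $q^m\to q$ used in Lemma A.2. For a quadratic functional given by a measure $\Gamma$, Wick's formula gives
$$
\mathbb EQ_k=\int\operatorname{tr}\big(q(\lambda,\lambda)F(d\lambda)\big),\qquad\operatorname{Var}Q_k\le C\iint\|q\|^2\,d\sigma\,d\sigma . \tag{14}
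$$

**Means.** We have
$$
\mathbb EQ_k^m=-\int\frac m{2\pi}\sin\frac{2\pi\lambda}{m}\,\operatorname{tr}\big(B\operatorname{Im}F(d\lambda)\big).
$$
This converges as $m\to\infty$, by dominated convergence and the second condition in Assumption 2.2.

**Fluctuations.** For a positive measure $\rho$ on $\mathbb R$, let $\|\rho\|_*$ be the norm of the sequence $(\rho[j,j+1))_j$. Minkowski's inequality and Assumption 2.2 give $\|\sigma\|_*<\infty$.

Write $|x|_m=\operatorname{dist}(x,m\mathbb Z)$, so that $|\kappa_m(x)|\le\min\{1,(2|x|_m)^{-1}\}$. For $\lambda\in[j,j+1)$ and $\mu\in[l,l+1)$, this gives
$$
\|q^m(\lambda,\mu)\|\le C\,\frac{1+|j|_m+|l|_m}{1+|j-l|_m}.
$$
The proof of (4) applies on $\mathbb Z/m\mathbb Z$ with $|\cdot|_m$ in place of $|\cdot|$, and its constant does not depend on $m$.

For each residue class $r$ we have $\sum_{j\equiv r}\langle j\rangle^{-2}\le C(1+|r|_m)^{-2}$. By Cauchy–Schwarz,
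$$
(1+|r|_m)^2\Big(\sum_{j\equiv r}a_j\Big)^2\le C\sum_{j\equiv r}\langle j\rangle^2a_j^2 .
$$
Reduction modulo $m$ is thus uniformly bounded in the weighted norms. Consequently, for positive measures $\rho_1,\rho_2$,
$$
\sup_m\iint\|q^m\|^2\,d\rho_1\,d\rho_2\le C\|\rho_1\|_*\|\rho_2\|_* .
$$
The area symbol $q$ obeys the same bound, by (4).

Take one of the two measures to be $\sigma$ and the other to be its restriction to $\{|\lambda|>N\}$. The contribution from outside $[-N,N]^2$ then tends to zero as $N\to\infty$, uniformly in $m$. On that square, $q^m\to q$ uniformly. Hence $q^m\to q$ in $L^2(\sigma\otimes\sigma)$.

By (14), the sequence $Q_k^m$ is Cauchy in $L^2$ for every $B$. The polygonal version of (12) gives convergence of the antisymmetric part of the second level of $Y_k^m$. The first level and the symmetric part do not depend on $m$. ∎
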